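# Prescribed-Performance Inertial Navigation Across Critical Attitudes: Failure on a Null Set and a Gaussian Tail for the Transformed Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The navigation filter of Ludher, Tawhid and Hashim keeps its errors inside shrinking funnels under the hypothesis that the transformed errors are bounded. We ask when this hypothesis holds and how large the bound is. We assume exact measurements of fixed non-collinear features, constant inertial biases, and a fixed attitude funnel that ends below the first positive critical value of the attitude error. For all positive gains and every motion, each critical value crossed by the funnel makes some solutions hit its boundary in finite time. Their initial conditions form at most three Lipschitz submanifolds of positive codimension. Every other solution that starts inside the funnels stays inside, and its transformed errors are bounded when the motion is bounded. For random initial attitude and gyroscope bias errors, with a continuous compactly supported density covering the crossed levels, we determine the tail of the peak transformed attitude error up to constant factors. The tail is Gaussian, with an explicit variance parameter that depends on neither the motion nor the bias gain.

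## I. Introduction

An inertial navigation filter recovers attitude, position and velocity from an inertial measurement unit and observations of known features. Geometric designs provide local, almost global or, with jumps, global convergence [2]–[4]. Prescribed performance and funnel methods [5], [6] also require the error to stay below a chosen decreasing bound. They use a transformed error that becomes infinite on that bound. The idea has been applied to attitude, pose and navigation filters [7]–[9]. Ludher, Tawhid and Hashim [1] use it on $\mathbb{SE}_2(3)$ while estimating both inertial biases.

Theorem 1 of [1] takes boundedness of the transformed attitude and position errors, $E_R,E_P\in\mathcal L_\infty$, as a hypothesis. The usual proof of such a bound says that a large gain pushes the error away from the funnel boundary. Here, however, the gain multiplies the gradient of the attitude error, which vanishes at certain half-turns. A funnel that starts wide and ends narrow sweeps its boundary across these critical attitudes. Does the guarantee survive the crossing, and with what margin?

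To our knowledge, earlier work does not address this question. The filters in [7], [9] exclude half-turns at the initial time. The theory of general time-varying constraints in [10] assumes invexity, which rules out saddle points. Recent funnel controllers on manifolds use geodesic distance or star-shaped domains [11], [12]. The obstruction of Bhat and Bernstein [13] suggests that some solution must fail, but gives neither the size of the failure set nor the frequency of near failures. The margin matters in practice, since it enters step-size bounds for discretized funnel dynamics [14].

Under Assumptions 1 and 2 below, and for arbitrary positive gains, the contributions are as follows.

1. Failure occurs exactly at the instants when the funnel crosses a critical value. Each crossing has a nonempty failure manifold, whose codimension is the index of the critical set (Theorem 1).
2. For random initial errors as in Assumption 3, we obtain matching upper and lower bounds on $\Pr(\|E_R\|_\infty>\lambda)$, for a class of barrier gains (Theorem 2). For the gain of [1] this probability is $\exp(-(1+o(1))\lambda^2/2\sigma^2)$. When the funnel ends narrow, $\sigma^2$ is close to the funnel rate divided by the attitude gain.
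3. The position funnels never fail first. For bounded position, velocity and angular velocity, the hypothesis $E_R,E_P\in\mathcal L_\infty$ holds exactly off the failure manifolds (Theorem 3).

We use Ważewski's retract method [15], invariant cones [16], and the principle behind the Bowen–Ruelle volume lemma [17], that unstable expansion controls the volume lingering near a saddle. Here the vector field becomes singular in finite time, the bias estimator shares the singular gain, and one near failure may precede another.

Section II states the model. Section III describes the failure set. Section IV bounds the transformed errors. Section V gives two examples, and Section VI concludes.

## II. Navigation Framework

### A. Preliminaries

We write $[x]_\times y=x\times y$, with inverse map $\mathbf{vex}$. The Euclidean norm is $|\cdot|$ and the quaternion product is $\odot$. Volume on $\mathbb{SO}(3)\times\mathbb R^3$ is Haar measure times Lebesgue measure. The letter $C$ denotes a positive constant that may change between occurrences, and $A\asymp B$ means $A/C\le B\le CA$.

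### B. Dynamics, Measurements, and Filter

The vehicle and its sensors obey

$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+\vec{\mathtt g},$$

$$\Omega_m=\Omega+b_\Omega,\qquad a_m=a+b_a,\qquad y_i=R^\top(p_i-P).$$

**Assumption 1.** The features $p_i$ and their weights $s_i>0$ are fixed, and three features are non-collinear. The biases are constant, and $\Omega$ and $a$ are continuous.

Let $p_c=\sum s_ip_i/\sum s_i$ and $M=\sum s_i(p_i-p_c)(p_i-p_c)^\top$. With $\tilde R=R\hat R^\top$, the following errors can be computed from the measurements [1]:

$$f=\tfrac14\mathrm{Tr}(M-M\tilde R),\quad \Upsilon=\tfrac12\mathbf{vex}(M\tilde R-\tilde R^\top M),\quad e=p_c-\hat P-\tilde R^\top(p_c-P).$$

The attitude funnel is $f<\rho(t)$, where

$$\rho(t)=(\rho(0)-\rho_\infty)e^{-\ell t}+\rho_\infty,\qquad \rho(0)>\rho_\infty>0,\quad \ell>0.$$

The position funnels are $|e_i|<\varrho_i(t)$, $i=1,2,3$, with each $\varrho_i$ of the same form. These bounds are the products $\bar\delta_i\xi_i$ of [1], with $\underline\delta_i=\bar\delta_i$ as in its Theorem 1. Set

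$$E_R=\operatorname{artanh}\frac f\rho,\quad \Delta_R=\frac{\cosh^2E_R}{\rho},\quad E_i=\operatorname{artanh}\frac{e_i}{\varrho_i},\quad \Delta_i=\frac{\cosh^2E_i}{\varrho_i},$$

with $E_P=(E_1,E_2,E_3)$ and $\Delta_P=\mathrm{diag}(\Delta_i)$. The filter is

$$\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b_\Omega]_\times-[w]_\times\hat R, & w&=-kg\Upsilon,\\
\dot{\hat P}&=\hat V-w\times\hat P-w_V, & w_V&=(p_c-e)\times w-\ell_Pe-k_v\Delta_PE_P,\\
\dot{\hat V}&=\hat R(a_m-\hat b_a)-w\times\hat V-w_a, & w_a&=-\vec{\mathtt g}+k_a(\delta[w]_\times-\Delta_P)E_P,\\
\dot{\hat b}_\Omega&=-\gamma g\hat R^\top\Upsilon, & \dot{\hat b}_a&=-\gamma_a\delta\hat R^\top E_P.
\end{aligned}\tag{1}$$

The constant gains are positive, and

$$g=g(t,f)=1+\varphi(E_R)\Delta_R.$$

The filter of [1] is the case $\varphi(s)=s$. We allow any smooth, nondecreasing, unbounded $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi'\le\varphi$ for large arguments. Define

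$$\Phi(\lambda)=\int_0^\lambda\varphi(s)\,ds,\qquad \Gamma(\lambda)=\varphi(\lambda)e^{2\lambda}.$$

Let $\mu_1\ge\mu_2\ge\mu_3\ge0$ be the eigenvalues of $M$. Put $c_0=0$ and $c_i=(\mathrm{Tr}M-\mu_i)/2$. Assumption 1 gives $0<c_1\le c_2\le c_3$. Repeated values are allowed.

**Assumption 2.** The funnels are fixed independently of the initial error, and $\rho_\infty<c_1$.

### C. Error Dynamics

Let $b=b_\Omega-\hat b_\Omega$. For a given motion, the attitude errors form a closed subsystem:

$$\dot{\tilde R}=-kg\tilde R[\Upsilon]_\times-[Rb]_\times\tilde R,\qquad \dot b=\gamma gR^\top\tilde R\Upsilon.\tag{2}$$

Its initial conditions range over $\mathcal D=\{f<\rho(0)\}\times\mathbb R^3$. A solution *fails at* $t^+<\infty$ if its maximal interval of existence inside the funnel is $[0,t^+)$.

The derivative of $f$ in the direction $\tilde R[\omega]_\times$ is $\frac12\Upsilon^\top\omega$. Hence

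$$\dot f=-\tfrac k2g|\Upsilon|^2-\tfrac12\Upsilon^\top\hat Rb.\tag{3}$$

When studying (2), we rotate the inertial axes so that $M=\mathrm{diag}(\mu_i)$. If $Q=(q_0,\dots,q_3)$ is a unit quaternion of $\tilde R$, then $f=\sum c_iq_i^2$. Differentiating this expression shows that $\frac12Q\odot(0,\Upsilon)$ has components $(c_i-f)q_i$. Therefore

$$\dot q_i=kg(f-c_i)q_i-\tfrac12\big((0,Rb)\odot Q\big)_i,\tag{4}$$

$$|\Upsilon|^2=4\sum_i(c_i-f)^2q_i^2=4\sum_{i<j}(c_i-c_j)^2q_i^2q_j^2.\tag{5}$$

Thus the $c_i$ are the critical values of $f$. Let $\alpha$ be the smallest gap between distinct ones. The *crossed* values form the set $\mathcal C=\{c_1,c_2,c_3\}\cap(0,\rho(0))$. For $c\in\mathcal C$, define $t_c$ by $\rho(t_c)=c$, and set

$$m_c=\#\{i\ge0:c_i<c\},\qquad \Lambda_c=\sum_{c_i<c}(c-c_i),\qquad \sigma_c^2=\frac{\ell(c-\rho_\infty)}{k\Lambda_c}.\tag{6}$$

The sum includes $c_0$.

Let $d=\rho-f$ be the margin. From $\Delta_R=\rho/(\rho^2-f^2)$ we obtain

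$$d\asymp e^{-2E_R},\quad g\asymp\frac{1+\varphi(E_R)}d,\quad 0\le\partial_fg\le\frac{Cg}d,\quad |\partial_tg|\le\frac{Cg}d.\tag{7}$$

In particular $gd\to\infty$ as $d\to0$. Also, changing $f$ by at most $d/2$ changes $g$ by a bounded factor. The barrier $U(t,f)=\Phi(E_R)$ satisfies

$$\partial_fU=g-1,\qquad \partial_tU=(g-1)f|\dot\rho|/\rho.\tag{8}$$

For $t<t_c$ we abbreviate $g_c(t)=g(t,c)$ and $U_c(t)=U(t,c)$.

## III. The Failure Set

Fix $T>0$ with $\rho(T)<c_1$, and a compact set $\mathcal K\subset\mathcal D$. Unless stated otherwise, constants may depend on the design, $M$, $T$ and $\mathcal K$, but not on the motion.

### A. Estimates Along Solutions

For $c\in\{c_1,c_2,c_3\}$ put

$$X_c=\Big(\sum_{c_i<c}q_i^2\Big)^{1/2},\qquad Z_c=\Big(\sum_{c_i>c}q_i^2\Big)^{1/2}.$$

The first lemma shows that the singular gain cannot make the bias estimate blow up.

**Lemma 1.** Every solution of (2) satisfies, almost everywhere,

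$$\dot X_c\ge-\tfrac12|b|,\qquad \dot Z_c\le-k\alpha gZ_c(1-Z_c^2)+\tfrac12|b|.\tag{9}$$

If it exists on $[s,t]\subset[0,T]$, then, with constants independent of the solution,

$$\int_s^tg|\Upsilon|\le C\Big(1+\int_s^t|b|\Big),\qquad 1+|b(t)|\asymp1+|b(s)|.\tag{10}$$

*Proof.* The bias term in (4) is orthogonal to $Q$ and has norm $|b|/2$. Moreover,

$$\sum_{c_i<c}(f-c_i)q_i^2=\sum_{c_i<c\le c_j}(c_j-c_i)q_i^2q_j^2\ge\alpha X_c^2(1-X_c^2).$$

The angle $\theta_c=\arcsin X_c$ is a spherical distance, so it is locally Lipschitz in time. It satisfies

$$\dot\theta_c\ge k\alpha g\sin\theta_c\cos\theta_c-\tfrac12|b|.\tag{11}$$

This also holds when $\theta_c\in\{0,\pi/2\}$, where the derivative vanishes whenever it exists. Now (9) follows, because $Z_c=\cos\theta_{c'}$ for the next larger critical value $c'$, and $Z_{c_3}=0$.

By (5), $|\Upsilon|\le C\sum_c\sin\theta_c\cos\theta_c$. Integrating (11) gives the first part of (10). Since $|\dot b|=\gamma g|\Upsilon|$, Gronwall's inequality in both time directions gives the second. ∎

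**Lemma 2.** A solution from $\mathcal K$ that exists at time $T$ exists for all time, has bounded $b$, and satisfies

$$\Phi(E_R(t))\le\Phi(E_R(T))+C\qquad(t\ge T).$$

Moreover $\tilde R\to\mathbf I_3$ and $w\to0$. If $\Omega$ is bounded, then $b\to0$.

*Proof.* For $t\ge T$ we have $q_0^2\ge1-\rho(T)/c_1>0$, so (5) gives $f\le C|\Upsilon|$. By (3) and (8), the function $\mathcal L=f+U+|b|^2/(4\gamma)$ satisfies

$$\dot{\mathcal L}=-\tfrac k2g^2|\Upsilon|^2+(g-1)f|\dot\rho|/\rho\le-\tfrac k4g^2|\Upsilon|^2+C\dot\rho^2.$$

Since $\dot\rho^2$ is integrable, this and (10) give the bounds and global existence. Also $\Upsilon$ is square integrable and Lipschitz, so $\Upsilon$, $f$ and $w$ tend to zero. By (2), the integral of $Rb$ over $[t,t+s]$ then tends to zero for each fixed $s$. If $\Omega$ is bounded, $Rb$ is Lipschitz, and hence $b\to0$. ∎

Next we locate the large values of $E_R$.

**Lemma 3.** For every $\varepsilon>0$ there are $\tau_1,\lambda_1>0$ with the following property. Suppose a solution from $\mathcal K$ first reaches $E_R=\lambda\ge\lambda_1$ at a time $t^*\le T$. Then, for some $c\in\mathcal C$,

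$$0<t_c-t^*\asymp e^{-2\lambda},\quad (X_c^2+Z_c^2)(t^*)\le\frac C{\Gamma(\lambda)},\quad |U_c(t^*)-\Phi(\lambda)|\le C_1,\tag{12}$$

$$X_c^2+Z_c^2\le\varepsilon(t_c-t)\qquad\text{on }[t_c-\tau_1,t^*].\tag{13}$$

The constants in (12) do not depend on $\varepsilon$ or $\lambda$.

*Proof.* At $t^*$ we have $\dot E_R\ge0$, so $\dot f\ge f\dot\rho/\rho$. By (3) and (10), $g|\Upsilon|^2\le C$, while $g\asymp\Gamma(\lambda)$.

Let $c$ be a critical value nearest to $f$. By (5), $|f-c|\le|\Upsilon|/2$. For large $\lambda$ we have $f\ge\rho_\infty/2$, so $c\ne0$. The other critical values are at least $\alpha/2$ from $f$. Thus (5) gives $X_c^2+Z_c^2\le C/\Gamma(\lambda)$, and consequently

$$|f-c|\le C/\Gamma(\lambda)=o(d).$$

It follows that $\rho(t^*)-c=d(1+o(1))>0$. Hence $c\in\mathcal C$ and $t_c-t^*\asymp d$. Between $f$ and $c$ we have $\partial_fU\le C\Gamma(\lambda)$, which completes (12).

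For $t\le t^*$ write $\tau=t_c-t$. By (9) and (12),

$$X_c(t)^2\le\big(X_c(t^*)+C\tau\big)^2\le C\tau\big(1/\varphi(\lambda)+\tau\big).$$

Next, $\alpha Z_c^2-cX_c^2\le f-c<\rho-c\le C\tau$. Therefore $Z_c^2\le C\tau$ and $d\le C\tau$. By (7), $\tau g\to\infty$ uniformly as $\tau\to0$. For small $\tau$, integrating (9) over $[t-\tau,t]$ gives

$$Z_c(t)\le C\sqrt\tau\exp\Big(-\frac{k\alpha}2\int_{t-\tau}^tg\Big)+C\tau=o(\sqrt\tau),$$

again uniformly. Taking $\tau_1$ small and $\lambda_1$ large proves (13). ∎

### B. Passage Near a Critical Attitude

Fix $c\in\mathcal C$ and an index $j$ with $c_j=c$. Use the coordinates $u_i=q_i/q_j$, $i\ne j$. Split them as $u=(x,z,\zeta)$ according to whether $c_i<c$, $c_i>c$ or $c_i=c$. Thus $x\in\mathbb R^{m_c}$, while $z$ or $\zeta$ may be absent. With $A=\mathrm{diag}(c-c_i)_{i\ne j}$, equation (4) gives

$$\dot u=kgAu+G(t,u)b,\qquad f-c=-\frac{u^\top Au}{1+|u|^2}.\tag{14}$$

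Here $G$ is polynomial in $u$, with coefficients linear in $R(t)$.

By Lemma 1, choose $B$ so that $|b|<B$ up to time $T$ for solutions from $\mathcal K$. Choose $B'$ so that $|b|\le B$ at one time in $[0,T]$ implies $|b|<B'$ up to time $T$. With $\tau=t_c-t$, define the convex block

$$\mathcal B(t)=\{|x|^2\le\varepsilon\tau,\ |z|^2\le\varepsilon\tau,\ |\zeta|\le3,\ |b|\le B'\}.$$

Put $t_0=t_c-\tau_0$, with $\tau_0$ small and $2\varepsilon\tau_0\le1$. Let $\eta=(z,\zeta,\varepsilon b)$ and

$$\mathcal H=\{\eta:|z|^2<\varepsilon\tau_0,\ |\zeta|<2,\ |b|<B\}.$$

Call a solution starting at time $t_0$ *admissible* if it starts in $\mathcal B(t_0)$ with $\eta(t_0)\in\mathcal H$. Call it *trapped until* $t$ if it also stays in the block on $[t_0,t]$.

**Lemma 4.** There is $\varepsilon>0$ such that the following hold for every sufficiently small $\tau_0$.

1. An admissible solution can leave the block only through the face $|x|^2=\varepsilon\tau$, and it crosses that face transversally outward.
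2. Let $S(t)=\int_{t_0}^tg_c$, which tends to infinity as $t\to t_c$. The difference $(\bar x,\bar\eta)$ of two solutions trapped until $t$ satisfies
$$|\bar x(t_0)|\le\max\{|\bar\eta(t_0)|,\ 2e^{-k\alpha S(t)/2}\}.$$
3. Let $\eta_0\in\mathcal H$, $t\in[t_0,t_c)$ and $0<s<\sqrt{\varepsilon(t_c-t)}$. Consider the $x_0$ for which the solution from $(x_0,\eta_0)$ is trapped until $t$ and has $|x(t)|\le s$. Uniformly in $\eta_0,t,s$, their Lebesgue measure is
$$\asymp s^{m_c}\exp\big(-U_c(t)/\sigma_c^2\big).\tag{15}$$

*Proof.* Let $r^2=|x|^2+|z|^2$. In the block,

$$|f-c|\le Cr^2,\qquad |\nabla_uf|+|Au|+|\Upsilon|\le Cr.$$

For small $\varepsilon$, (7) therefore gives

$$d\asymp\tau,\quad g\asymp g_c,\quad |g-g_c|\le Cg_cr^2/\tau,\quad |\nabla_ug|\le Cg_cr/\tau.\tag{16}$$

These constants are independent of $\varepsilon$ and $\tau_0$. Recall that $\tau g_c\to\infty$.

*Faces.* On the $x$-face and the $z$-face, respectively, small $\tau_0$ gives

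$$\tfrac d{dt}(|x|^2-\varepsilon\tau)\ge\varepsilon-C\sqrt\tau>0,$$

$$\tfrac d{dt}(|z|^2-\varepsilon\tau)\le\varepsilon+C\sqrt\tau-2k\alpha\varepsilon\tau g<0.$$

The $\zeta$-face is not reached because $|\dot\zeta|\le C$. The $b$-face is not reached by the choice of $B'$. This proves 1.

*Cones.* Let $F$ be the vector field in the coordinates $(x,\eta)$. By (2), (14) and (16),

$$DF=g_c\,\mathrm{diag}(kA,0)+O(\varepsilon g_c+1/\varepsilon).$$

Fix $\varepsilon$, and then take $\tau_0$ small, so that the remainder has norm at most $k\alpha g_c/4$. Let $(\bar x,\bar\eta)$ be a solution of the variational equation, or a difference of two solutions in the block. By convexity, the same matrix estimate governs both cases. When $|\bar x|\ge|\bar\eta|$ and $\bar x\ne0$,

$$\tfrac d{dt}|\bar x|\ge\big(1-\tfrac{\sqrt2}4\big)k\alpha g_c|\bar x|\ge\tfrac12k\alpha g_c|\bar x|.$$

When $|\bar x|=|\bar\eta|\ne0$, we have $\frac d{dt}|\bar\eta|\le\frac{\sqrt2}4k\alpha g_c|\bar x|$. Hence the cone $|\bar x|\ge|\bar\eta|$ is forward invariant, and inside it $|\bar x|$ grows at least by the factor $e^{k\alpha S/2}$. Two points of the block have $|\bar x|\le2$, so 2 follows.

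*Volume.* Fix $\eta_0$. By the cone property, $x_0\mapsto x(t)$ is injective on the compact set of data trapped until $t$.

Its image contains the ball $|x|^2<\varepsilon(t_c-t)$. Indeed, let $t'$ be the smaller of $t$ and the time of meeting the $x$-face. By part 1, the map $x_0\mapsto x(t')/\sqrt{\varepsilon(t_c-t')}$ is continuous from the initial ball to the unit ball. On the boundary it is a radial scaling. The no-retraction theorem shows that it is onto, and interior values require $t'=t$.

It remains to estimate the determinant of $Y=\partial x(t)/\partial x_0$. Let $H=\partial\eta(t)/\partial x_0$. The cone property shows that $Y$ is invertible and $\|HY^{-1}\|\le1$. The $x$-rows of (14), together with (16), give

$$\tfrac d{dt}\ln\det Y=\mathrm{Tr}\big(\partial_x\dot x+\partial_\eta\dot x\,HY^{-1}\big)=k\Lambda_cg_c+O(1+g_cr^2/\tau).\tag{17}$$

The function $W=(|x|^2-|z|^2)/\tau$ is bounded in the block, and

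$$\dot W\ge\frac{2k\alpha gr^2-Cr}\tau-\frac{r^2}{\tau^2}\ge\frac{k\alpha gr^2}\tau-\frac C{\sqrt\tau}.$$

Thus the remainder in (17) has a uniformly bounded integral.

Finally, (8) gives $\dot U_c=(g_c-1)\big(\ell(c-\rho_\infty)+O(\tau)\big)$. Since $\varphi(s)\le Ce^s$, (7) gives $\tau g_c\le C\tau^{-1/2}$. Therefore

$$U_c(t)=\ell(c-\rho_\infty)S(t)+O(1),\qquad \det Y\asymp e^{U_c(t)/\sigma_c^2}.$$

A change of variables proves (15). ∎

From now on, choose $\varepsilon$ and $\tau_0$ to work in all the finitely many charts. Also require $\tau_0\le\tau_1$, where $\tau_1$ is given by Lemma 3 for $\varepsilon/12$.

**Lemma 5.** For large $\lambda$, a solution as in Lemma 3 is admissible in some chart for $c$, with $|x(t_0)|^2<\varepsilon\tau_0$. In every such chart in which it is admissible, it is trapped until $t^*$.

*Proof.* Choose $j$ maximizing $|q_j(t_0)|$ among the indices with $c_j=c$. By (13), $q_j^2\ge1/4$, $|\zeta|\le\sqrt2$ and $r^2\le\varepsilon\tau_0/3$ at $t_0$. This gives admissibility. In the block of any chart,

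$$r^2=(1+|u|^2)(X_c^2+Z_c^2)\le\tfrac{11}{12}\varepsilon\tau,$$

so the only exit face is not reached. ∎

### C. Almost Global Guaranteed Performance

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix any motion. For $c\in\mathcal C$, let $\mathcal F_c\subset\mathcal D$ be the set of initial conditions that fail at $t_c$. Put $\mathcal F=\bigcup_{c\in\mathcal C}\mathcal F_c$.

1. A solution from $\mathcal D\setminus\mathcal F$ never fails. Its $E_R$ and $b$ are bounded, and $\tilde R\to\mathbf I_3$. If $\Omega$ is bounded, then $b\to0$.
2. Along a solution from $\mathcal F_c$, $E_R\to\infty$ as $t\to t_c$. The bias error has a finite limit, and $\tilde R$ converges to a half-turn about an eigenvector of $M$, with $f=c$.
3. $\mathcal F_c$ is an embedded Lipschitz submanifold of codimension $m_c\ge1$. The set $\mathcal F$ is closed in $\mathcal D$ and has measure zero.
4. $\mathcal F_c$ is nonempty. For every $b_0\in\mathbb R^3$, it meets every open neighborhood of $\{f\le c\}\times\{b_0\}$.

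*Proof.* By Lemma 2, a failure time satisfies $t^+\le T$. Since $b$ is bounded, $E_R$ must be unbounded on $[0,t^+)$. Its first hitting times tend to $t^+$ as $\lambda\to\infty$, so (12) gives $t^+=t_c$ for some $c\in\mathcal C$. Lemma 2 now proves 1.

By (10), a failing solution has finite length and hence a limit. By (13), $X_c=Z_c=0$ at that limit. This proves 2.

For 3, let $\mathcal K$ be a compact neighborhood of a point of $\mathcal F_c$. The flow to time $t_0$ is a diffeomorphism near that point. By Lemma 5, all nearby solutions are admissible in one chart, and those that fail at $t_c$ are trapped until every $t<t_c$. Conversely, a solution trapped until every $t<t_c$ has $f\to c=\rho(t_c)$, so it fails.

For each $\eta_0\in\mathcal H$, the sets of $x_0$ trapped until $t$ are nonempty, compact and nested. Their intersection is therefore nonempty. By Lemma 4(2), it is a single point, which is a 1-Lipschitz function of $\eta_0$. Thus $\mathcal F_c$ is locally the diffeomorphic image of a Lipschitz graph of codimension $m_c$. The set $\mathcal F$ is closed because existence at time $T$ is an open condition.

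For 4, lift (2) to unit quaternions and write $m=m_c$. Let $\mathbb S^m$ be the unit sphere in the coordinates $q_0,\dots,q_m$, on which $f\le c$. For $(Q',b')$ near $(1,b_0)$, the initial conditions

$$(Q'\odot Q,\ b'),\qquad Q\in\mathbb S^m,\tag{18}$$

lie in the given neighborhood.

Earlier failures have $c'>c$, and hence $m_{c'}\ge m+1$. The parameters $(Q',b')$ for which (18) meets $\mathcal F_{c'}$ form a smooth image of the product of $\mathbb S^m$ with the lift of $\mathcal F_{c'}$. That product has Hausdorff dimension at most $m+6-m_{c'}\le5$. We can therefore choose parameters for which no solution in (18) fails before $t_c$.

Suppose none fails at $t_c$ either. Then all have $f(t_c)<c$, so $Q\mapsto(q_0,\dots,q_{m-1})(t_c)$ is a continuous odd map from $\mathbb S^m$ to $\mathbb R^m\setminus\{0\}$. The Borsuk–Ulam theorem says that no such map exists. ∎

## IV. Size of the Transformed Errors

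### A. Attitude

Let $\|E_R\|_\infty$ denote the supremum over the interval of existence. If $\mathcal C$ is empty, Lemmas 2 and 3 bound it uniformly on compact sets of initial conditions. We now treat the other case.

**Assumption 3.** The set $\mathcal C$ is nonempty. The initial error $(\tilde R(0),b(0))$ has a continuous density with compact support $\mathcal K\subset\mathcal D$. For some $b_0$, the density is positive on $\{f\le\max\mathcal C\}\times\{b_0\}$.

For example, if $\rho(0)>c_3$, one may take a uniform attitude error and an independent bias error with any continuous compactly supported density.

A near failure at one crossing might concentrate probability near the next failure manifold. The next lemma excludes this. Its proof uses the positive semidefiniteness of $M$.

**Lemma 6.** Let $c_1\in\mathcal C$ and fix $0<t_0<t_{c_1}$. The Jacobian determinant of the flow of (2) from time $0$ to $t_0$ is at least $1/C$ at every point of $\mathcal K$ where that flow is defined.

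*Proof.* The field $[Rb]_\times\tilde R$ preserves Haar measure, and $\dot b$ does not depend on $b$. In the rotation-angle metric, $f$ has gradient $\Upsilon/2$ and Laplacian $\frac12\mathrm{Tr}(M\tilde R)=2(\bar f-f)$, where $\bar f=\mathrm{Tr}M/4$. By Liouville's formula, the determinant $J(t)$ satisfies

$$\tfrac d{dt}\ln J=4kg(f-\bar f)-\tfrac k2\,\partial_fg\,|\Upsilon|^2.$$

By (3) and (7), $\frac d{dt}\ln g=-\frac k2\partial_fg\,|\Upsilon|^2+O(1/d)$. Hence

$$\tfrac d{dt}\ln(J/g)\ge4kg(f-\bar f)-C/d.\tag{19}$$

If $c_i>c_1$, then $\mu_i<\mu_1$. So $\mu_i<\mathrm{Tr}M/2$, which means $c_i>\bar f$.

Suppose $t\le t_0$ and both $d$ and $|\Upsilon|$ are below a small fixed threshold. By (5), $f$ is close to a critical value. That value exceeds $c_1$, because $\rho(t)\ge\rho(t_0)>c_1$. Thus $f-\bar f$ has a positive lower bound. Since $gd\to\infty$ as $d\to0$, the right side of (19) is positive.

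In all other cases $g\le C(1+g|\Upsilon|)$, and the right side of (19) is at least $-Cg$. By (10), its integral over $[0,t_0]$ is bounded below. Finally, $g\ge1$, and the initial gain is bounded on $\mathcal K$. ∎

**Theorem 2.** Let Assumptions 1–3 hold, and fix any motion. For all sufficiently large $\lambda$,

$$\Pr\big(\|E_R\|_\infty>\lambda\big)\asymp\sum_{c\in\mathcal C}\Gamma(\lambda)^{-m_c/2}\exp\Big(-\frac{\Phi(\lambda)}{\sigma_c^2}\Big),\tag{20}$$

with $m_c$ and $\sigma_c$ given by (6). The upper bound is uniform over all motions, and needs only a bounded density with compact support in $\mathcal D$.

*Proof.* If $\Phi(\lambda')-\Phi(\lambda)=O(1)$, then $\lambda'-\lambda\to0$ and $\Gamma(\lambda')\asymp\Gamma(\lambda)$. Such a change alters the right side of (20) only by a bounded factor. Likewise, by (7),

$$U_c(t)=\Phi(\lambda)+O(1)\quad\Longrightarrow\quad g_c(t)\asymp\Gamma(\lambda),\quad 1/\Gamma(\lambda)=o(t_c-t).\tag{21}$$

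*Upper bound.* By Lemma 2 and the preceding observation, it suffices to consider solutions that first reach $\lambda$ at a time $t^*\le T$. Take $c$ from Lemma 3, and define the deterministic time $t_-$ by

$$U_c(t_-)=\Phi(\lambda)-C_1.$$

For large $\lambda$, (12) gives $t_0<t_-\le t^*$. On $[t_-,t^*]$ we have $\dot U_c\asymp\Gamma(\lambda)$, so $t^*-t_-\le C/\Gamma(\lambda)$. Then (9) and (12) give $X_c(t_-)\le C\Gamma(\lambda)^{-1/2}$.

By Lemma 5, in one of finitely many charts the solution is trapped until $t_-$, with $|x(t_-)|\le C\Gamma(\lambda)^{-1/2}$. By (21), formula (15) applies. Integrating it over $\eta_0\in\mathcal H$ bounds the volume of the possible states at $t_0$ by a constant times the $c$-term of (20). Their probability density is bounded by Lemma 6. Summing over the charts proves the upper bound.

*Lower bound.* Here constants may depend on the motion. Fix $c\in\mathcal C$. By Theorem 1(4), the initial density is positive at some point of $\mathcal F_c$. Let $(x^*,\eta^*)$ be its state at $t_0$, in a chart given by Lemma 5. The flow is a local diffeomorphism. Hence, for some $\epsilon>0$, the density at $t_0$ has a positive lower bound on

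$$|x_0-x^*|\le\epsilon,\qquad |\eta_0-\eta^*|\le\epsilon,\tag{22}$$

and these $\eta_0$ belong to $\mathcal H$.

Define $t_+$ by $U_c(t_+)=\Phi(\lambda)+c+1$. Consider the solutions with $|\eta_0-\eta^*|\le\epsilon$ that are trapped until $t_+$ and have $|x(t_+)|^2\le1/g_c(t_+)$. For large $\lambda$, Lemma 4(2) places their states at $t_0$ in (22). By (15) and (21), their probability is at least a constant times the $c$-term of (20).

At $t_+$, each of them has $f\ge c-c|x|^2$ by (14). Since $0\le\partial_fU\le g_c$ for $f\le c$, and $U$ is nondecreasing in $f$,

$$\Phi(E_R(t_+))\ge U_c(t_+)-c\,g_c(t_+)|x(t_+)|^2>\Phi(\lambda).$$

Thus $E_R$ exceeds $\lambda$. Taking the largest term of the sum completes the proof. ∎

**Corollary 1.** Under the same assumptions, the filter of [1] satisfies

$$\Pr\big(\|E_R\|_\infty>\lambda\big)\asymp\sum_{c\in\mathcal C}\lambda^{-m_c/2}\exp\Big(-m_c\lambda-\frac{\lambda^2}{2\sigma_c^2}\Big).$$

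The dominant parameter $\sigma^2=\max_{c\in\mathcal C}\sigma_c^2$ obeys

$$\Big(1-\frac{\rho_\infty}{c_1}\Big)\frac\ell k\le\sigma^2<\frac\ell k.$$

As $L\to\infty$, each of the events $\{\sup g>L\}$ and $\{\inf d<1/L\}$ has probability

$$\exp\Big(-(1+o(1))\frac{\ln^2L}{8\sigma^2}\Big).$$

*Proof.* Take $\varphi(s)=s$ in (20). We have $\Lambda_c\ge c$, with equality at $c_1$, which gives the bounds on $\sigma^2$. By (7), both $\ln g$ and $\ln(1/d)$ equal $(2+o(1))E_R$ as $E_R\to\infty$. ∎

Thus every finite gain limit is exceeded with positive probability, but this probability falls faster than any power of the limit.

### B. Position, Velocity, and Accelerometer Bias

Put $v=\tilde R^\top V-\hat V$ and $\beta=\hat R(\hat b_a-b_a)$. Differentiating and using (1) gives

$$\begin{aligned}
\dot e&=v-\ell_Pe-k_v\Delta_PE_P+\big(\tilde R^\top(p_c-P)\big)\times\hat Rb,\\
\dot v&=\beta-k_a\Delta_PE_P-w\times(v-k_a\delta E_P)+\hat Rb\times\tilde R^\top V+(\tilde R^\top-\mathbf I_3)\vec{\mathtt g},\\
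\dot\beta&=\big(\hat R(\Omega+b)-w\big)\times\beta-\gamma_a\delta E_P.
\end{aligned}\tag{23}$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and start (1) inside all four funnels.

1. The position errors stay inside their funnels, and the full solution exists, for as long as the solution of (2) exists.
2. If $P$, $V$ and $\Omega$ are bounded and $(\tilde R(0),b(0))\notin\mathcal F$, then $E_P$, $v$ and $\beta$ are bounded.

Consequently, for such motions, $E_R,E_P\in\mathcal L_\infty[0,\infty)$ if and only if $(\tilde R(0),b(0))\notin\mathcal F$.

*Proof.* Constants here may depend on the solution. They are uniform on compact subintervals of the attitude solution's domain, and on $[0,\infty)$ in case 2.

Let $\kappa=k_a/k_v$, $h=v-\kappa e$ and $\chi(s)=s\cosh^2s$. The terms $\Delta_PE_P$ cancel in $\dot h$, and (23) gives

$$\dot E_i=\Delta_i\big(h_i-k_v\chi(E_i)/\varrho_i+O(1)\big),\qquad \dot h=-\kappa h-w\times h+\beta+O(1+|E_P|).\tag{24}$$

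On $[0,t]$, put $N=2+\sup|\beta|$ and $N_h=2+\sup|h|$. The first equation gives $\chi(|E_i|)\le CN_h$. The second then gives $N_h\le C(N+\ln N_h)$. Therefore

$$|h|\le CN,\qquad |E_i|\le\tfrac12\ln N+C.\tag{25}$$

Since $\big|\frac d{dt}|\beta|\big|\le\gamma_a\delta|E_P|$, we obtain $N\le C+Ct\ln N$. This excludes finite escape and proves 1.

For 2, suppose that $\beta$ is unbounded. Choose $t_n\to\infty$ with

$$N_n=|\beta(t_n)|=\max_{[0,t_n]}|\beta|\to\infty.$$

By (23)–(25), the functions $h(t_n+s)/N_n$ and $\beta(t_n+s)/N_n$ are uniformly bounded and uniformly Lipschitz on $[-t_n,0]$. Pass to locally uniform limits $h_*$ and $\beta_*$ on $(-\infty,0]$. Since $w\to0$ and $|E_P|=O(\ln N_n)$,

$$\dot h_*=-\kappa h_*+\beta_*,\qquad |\beta_*|\equiv1.\tag{26}$$

We claim that, wherever $h_{*,i}(s)\ne0$,

$$E_i(t_n+s)/\ln N_n\to\tfrac12\operatorname{sgn}h_{*,i}(s).\tag{27}$$

By symmetry, take $h_{*,i}(s)>0$. For some $\epsilon>0$ and all large $n$, the term $h_i+O(1)$ in (24) is at least $2\epsilon N_n$ on $[t_n+s-\epsilon,t_n+s]$. Define $L_n$ by $k_v\chi(L_n)=\epsilon N_n\inf\varrho_i$, so that $L_n\sim\frac12\ln N_n$. On that interval, $E_i\le L_n$ implies $\dot E_i\ge\epsilon N_n/\varrho_i(0)$. Hence $E_i$ reaches $L_n$ within time $O(\ln N_n/N_n)$ and stays at or above it. Together with (25), this proves (27).

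Almost everywhere on the zero set of $h_{*,i}$, we have $\dot h_{*,i}=0$ and hence $\beta_{*,i}=0$. For any fixed $\Theta>0$ and large $n$, the choice of $t_n$ gives

$$2\gamma_a\delta\int_{t_n-\Theta}^{t_n}\beta^\top E_P=|\beta(t_n-\Theta)|^2-N_n^2\le0.$$

Divide by $N_n\ln N_n$. Dominated convergence, (26) and (27) yield

$$|h_*(0)|_1-|h_*(-\Theta)|_1+\kappa\int_{-\Theta}^0|h_*|_1\le0,$$

where $|\cdot|_1$ is the sum of the absolute values of the components. Since $h_*$ is bounded, it is integrable on $(-\infty,0]$. Both $h_*$ and $\dot h_*$ are Lipschitz, so Barbalat's lemma shows that both tend to zero at $-\infty$. This contradicts (26). Thus $\beta$ is bounded, and (25) proves 2. The final equivalence follows from Theorem 1. ∎

Theorem 3 makes no claim that the translational errors converge to zero. That is a separate question. For a related constant-gain observer, convergence is proved under gain conditions involving the angular speed [18].

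## V. Examples

**Failure from an exact initial attitude.** Let $\rho(0)>c_1$ and $R\equiv\mathbf I_3$. The states $Q=(\cos\frac\theta2,\sin\frac\theta2,0,0)$, $b=(-\omega,0,0)$ form an invariant set, on which

$$\dot\theta=\omega-kgc_1\sin\theta,\qquad \dot\omega=-\gamma gc_1\sin\theta.$$

Take $\theta(0)=0$, and suppose that no $\omega(0)\ge0$ leads to failure. Then $\theta(t_{c_1})$ depends continuously on $\omega(0)$, vanishes at $\omega(0)=0$, and never equals $\pi$. So it is always less than $\pi$.

If $\omega(0)$ is large, however, (10) keeps $\omega$ large and positive up to time $t_{c_1}$. The gain is bounded on $[0,t_{c_1}/2]$ because $f\le c_1$, so $\theta$ passes $\pi$ during that interval. It cannot return by time $t_{c_1}$, since $\dot\theta=\omega>0$ at $\theta=\pi$. This is a contradiction.

Hence some constant gyroscope bias causes failure from $\tilde R(0)=\mathbf I_3$. Excluding initial half-turns therefore cannot replace the boundedness hypothesis of [1].

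**A numerical instance of the formulas.** Take $k=3$, $\ell=1.2$ and $\varphi(s)=s$, as in [1]. Choose $M=\mathrm{diag}(3,2,1)$, $\rho(0)=4$ and $\rho_\infty=0.06$. The definitions in Section II give the following rounded values.

| $c$ | $t_c$ | $m_c$ | $\Lambda_c$ | $\sigma_c^2$ |
|---|---|---|---|---|
| 2.5 | 0.40 | 3 | 4.0 | 0.244 |
| 2.0 | 0.59 | 2 | 2.5 | 0.310 |
| 1.5 | 0.84 | 1 | 1.5 | 0.384 |

For every motion, failure occurs at these three instants and at no others. The last crossing dominates the tail. Under Assumption 3,

$$\Pr(\|E_R\|_\infty>\lambda)\asymp\lambda^{-1/2}\exp(-\lambda-\lambda^2/0.768).$$

## VI. Conclusion

For bounded motions and a fixed attitude funnel ending below $c_1$, the boundedness hypothesis of [1] holds for almost every initial condition inside the funnels, at all positive gains. It holds for all of them exactly when $\rho(0)\le c_1$. Otherwise each crossed critical value contributes one failure manifold and, under Assumption 3, one explicit term to the tail of the peak transformed attitude error. These results concern continuous time and exact feature measurements. Noise, sampling, and funnels selected from the measured initial error are not covered.
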